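# EXACT INERTIAL THRESHOLDS FOR DOUGLAS-RACHFORD SPLITTING WITH ONE NON-EXTRAPOLATED RESOLVENT

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inertial Douglas-Rachford iteration in which the first resolvent is evaluated at the current iterate instead of the extrapolated point. The parameters are constant, the resolvents are exact, and a solution is assumed to exist. For general maximal monotone operators, every positive inertia can cause divergence. When the first operator, the second, or both are subdifferentials, we determine the three regions of weak convergence exactly, apart from their boundary curves. For two subdifferentials, the region is strictly larger than that of the usual inertial method. Without relaxation, the inertial threshold rises from $1/3$ to $(3-\sqrt5)/2$.

**MSC:** 47H05; 47J25; 90C25

**Keywords:** Douglas-Rachford splitting; inertial extrapolation; weak convergence; Zames-Falb multipliers

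## 1. Introduction

Throughout, $A$ and $B$ are maximal monotone operators on a real Hilbert space $H$, with $0\in\operatorname{ran}(A+B)$. For $\gamma>0$ we write $J_\gamma^A:=(I+\gamma A)^{-1}$, $R_\gamma^A:=2J_\gamma^A-I$ and $T:=R^A_\gamma R^B_\gamma$. The resolvent $J^B_\gamma$ maps the fixed point set $F(T)$ onto the set of zeros of $A+B$. A *subdifferential* always means that of a proper, convex, lower semicontinuous function.

The Douglas-Rachford method [1, 2] is the Krasnoselskii-Mann iteration

$$y_{n+1}=y_n+\tfrac{\lambda}{2}(Ty_n-y_n),\tag{1.1}$$

which converges weakly for $\lambda\in(0,2)$. Building on the work of Alvarez and Attouch [3], Boţ, Csetnek and Hendrich [4] added inertia to it. With constant parameters, their method is

$$\begin{cases}w_n=y_n+\alpha(y_n-y_{n-1}),\\ y_{n+1}=w_n+\lambda\big(J^A_\gamma(2J^B_\gamma w_n-w_n)-J^B_\gamma w_n\big).\end{cases}\tag{1.2}$$

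For $\alpha\in(0,1)$, it converges weakly (see [5, 6]) when

$$0<\lambda<\Lambda_B(\alpha):=\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.\tag{1.3}$$

At $\lambda=1$ this is the familiar restriction $\alpha<1/3$. Poon and Liang [7] traced the poor response of the method to inertia to the spiralling of its trajectories.

In 2020, Padcharoen, Kumam, Chaipunya and Shehu [8, (4.4)] displayed a slightly different recursion. With exact resolvents, constant inertia and constant weights summing to one, it reads

$$\begin{cases}w_n=y_n+\alpha(y_n-y_{n-1}),\\ x_n=J^B_\gamma y_n,\qquad z_n=J^A_\gamma(2x_n-w_n),\\ y_{n+1}=w_n+\lambda(z_n-x_n).\end{cases}\tag{1.4}$$

Here $J^B_\gamma$ acts on $y_n$ rather than on $w_n$. In [8], the inertia is reduced adaptively so that $\sum\|w_n-y_n\|<\infty$. The two recursions then differ by a summable error, and the distinction, which may be unintended, plays no role.

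We ask whether the distinction matters once this safeguard is removed. Put $k:=\alpha/(1-\alpha)$ and

$$\Lambda_A(\alpha):=\frac{2(1-\alpha)^2}{1+\alpha},\qquad \Lambda_{AB}(\alpha):=\min\left\{\frac{2+2\alpha}{1+2\alpha},\ \frac{4}{1+2k^2+\sqrt{(1+2k^2)^2+8k^3}}\right\}.$$

Then $\Lambda_A<\Lambda_B<\Lambda_{AB}$ on $(0,1)$. For $\alpha\in(0,1)$ and $\lambda>0$, we prove that (1.4) converges weakly under each of the following conditions:

(C1) $B$ is a subdifferential and $\lambda<\Lambda_B(\alpha)$;

(C2) $A$ is a subdifferential and $\lambda<\Lambda_A(\alpha)$;

(C3) $A$ and $B$ are subdifferentials and $\lambda<\Lambda_{AB}(\alpha)$.

None of the three bounds can be increased, already in $\mathbb R^2$. If neither operator is required to be a subdifferential, no such pair $(\alpha,\lambda)$ guarantees convergence.

The bound (1.3) for the usual method cannot be increased even for two subdifferentials. Thus omitting one extrapolation destroys the guarantee for monotone inclusions, but enlarges it for convex minimization. For $\lambda=1$ we also show that zero is the best extrapolation coefficient in the first resolvent for convex minimization, among all coefficients below one.

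The closest results concern step sizes rather than inertia. Ryu [9] proved that the two resolvents must have equal step sizes if the non-inertial method is to converge for all monotone pairs in dimension at least two. Nilsson, Åkerman and Giselsson [10] found the exact range of unequal step sizes when the operator evaluated first is a subdifferential. Santamaria [11] obtained the same range when the second one is. In that setting the three regions coincide, whereas here they all differ.

Our proof uses the multipliers of Zames and Falb [12] and a homotopy in the manner of Megretski and Rantzer [13]. Such tools were applied to optimization methods in [14], and to (1.1) in [15]. As in [10, 11], function values are used to absorb the mismatch between the two resolvents.

## 2. Preliminaries

**Lemma 2.1** (Opial; see [2]). *Let $Z$ be a nonempty subset of a Hilbert space. If $\lim\|\xi_n-\xi\|$ exists for every $\xi\in Z$, and every weak sequential cluster point of $\{\xi_n\}$ lies in $Z$, then $\{\xi_n\}$ converges weakly to a point of $Z$.*

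**Lemma 2.2** (see [2], Corollary 25.5). *Let $u_n\in Bx_n$ and $v_n\in Az_n$. If $x_n\rightharpoonup x$, $u_n\rightharpoonup u$, $z_n-x_n\to0$ and $u_n+v_n\to0$, then $u\in Bx$ and $-u\in Ax$.*

A *Zames-Falb series* is a real Laurent series $L(\zeta)=\sum_{j\in\mathbb Z}l_j\zeta^j$ that converges in an annulus around the unit circle and satisfies

$$l_j\le0\quad(j\ne0),\qquad L(1)>0.$$

A *multiplier for $A$* is a function

$$M(\zeta)=L(\zeta)+c\,|1-\zeta^{-1}|^2,\qquad c\ge0,$$

where $L$ is a positive constant or, if $A$ is a subdifferential, any Zames-Falb series. Multipliers for $B$ are defined in the same way.

For a sequence $\{z_n\}_{n\in\mathbb Z}$ in $H$ and $\eta>0$, write

$$\Delta z_n:=z_n-z_{n-1},\qquad \|z\|_\eta^2:=\sum_n e^{-2\eta n}\|z_n\|^2,\qquad \hat z(\zeta):=\sum_n z_n\zeta^{-n}.$$

If $\eta$ is small and $\|z\|_\eta,\|v\|_\eta<\infty$, Parseval's identity in the complexification of $H$ gives

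$$[z,v]_M:=\sum_ne^{-2\eta n}\Big(\sum_jl_j\langle z_{n+j},v_n\rangle+c\langle\Delta z_n,\Delta v_n\rangle\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\langle M\hat z,\hat v\rangle\,d\theta,\tag{2.1}$$

where $\zeta=e^{\eta+i\theta}$. The next lemma is a weighted form of the Zames-Falb inequality; compare [14, 16].

**Lemma 2.3.** *Let $0\in A0$ and let $M$ be a multiplier for $A$. There is $\eta_0>0$, depending only on $M$, such that $[z,v]_M\ge0$ whenever $0<\eta\le\eta_0$, $v_n\in Az_n$ for all $n$, and $\|z\|_\eta,\|v\|_\eta<\infty$.*

*Proof.* Monotonicity gives $\langle z_n,v_n\rangle\ge0$ and $\langle\Delta z_n,\Delta v_n\rangle\ge0$. This settles the case of constant $L$.

Let $A=\partial g$ with $g(0)=0$. Then $0\le g(z_n)\le\langle z_n,v_n\rangle$, and

$$\sum_jl_j\langle z_{n+j},v_n\rangle=L(1)\langle z_n,v_n\rangle+\sum_{j\ne0}|l_j|\langle z_n-z_{n+j},v_n\rangle\ge\sum_jl_j\,g(z_{n+j}).$$

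The weighted sum of the right-hand side converges absolutely to $L(e^{2\eta})\sum_ne^{-2\eta n}g(z_n)$, which is nonnegative for small $\eta$. ■

## 3. Main Results

Fix $\alpha\in(0,1)$ and $\lambda>0$. By rescaling the operators we may take $\gamma=1$, and we drop this index. For the iteration (1.4), set

$$u_n:=y_n-x_n\in Bx_n,\qquad v_n:=2x_n-w_n-z_n\in Az_n.$$

Then

$$z_n-x_n=e_n:=\frac{\Delta y_{n+1}-\alpha\Delta y_n}{\lambda},\qquad -u_n-v_n=e_n':=e_n+\alpha\Delta y_n.\tag{3.1}$$

The symbols of these two difference operators are

$$E:=\frac{(\zeta-\alpha)D}{\lambda},\qquad E':=E+\alpha D,\qquad\text{where } D:=1-\zeta^{-1}.$$

Primes never denote derivatives. We also put

$$p:=\frac{1+\alpha}{2\lambda},\qquad q:=\frac{1-\alpha}{\lambda},\qquad p':=p-\frac\alpha2,\qquad q':=q+\alpha.$$

Given functions $M$ and $N$ of $\zeta$, define a Hermitian form in $(x,u)\in\mathbb C^2$ by

$$\Pi_\zeta(x,u):=\operatorname{Re}\big[M(x+Ey)\overline{(u+E'y)}\,\big]-\operatorname{Re}[Nx\bar u],\qquad y:=x+u.$$

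**Theorem 3.1.** *Let at least one of $A$, $B$ be a subdifferential. Suppose that there are a multiplier $M$ for $A$, a multiplier $N$ for $B$, and $c_0>0$ such that*

$$\Pi_\zeta(x,u)\ge c_0|1-\zeta|^2|x+u|^2\qquad(|\zeta|=1,\ x,u\in\mathbb C).\tag{3.2}$$

*Then, for all $y_0,y_1\in H$, the sequences generated by (1.4) have the following properties:*

(i) *there is a constant $C$, depending only on $\alpha,\lambda,M,N,c_0$, such that*
$$\sum_{n\ge1}\|\Delta y_n\|^2\le C\big(\|y_0-y^*\|^2+\|y_1-y^*\|^2\big)\qquad\text{for every } y^*\in F(T);$$

(ii) *$y_n\rightharpoonup\bar y$ for some $\bar y\in F(T)$, and both $\{x_n\}$ and $\{z_n\}$ converge weakly to the zero $J^B\bar y$ of $A+B$.*

*Proof.* Take $y^*\in F(T)$, and let $x^*=J^By^*$ and $u^*=y^*-x^*$. Replacing $B$ by $B(\cdot+x^*)-u^*$ and $A$ by $A(\cdot+x^*)+u^*$ only translates the iterates. We may therefore assume that $y^*=x^*=0$ and $0\in A0\cap B0$. The positive constants below do not depend on the operators or on the initial points.

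(i) **Step 1: extension of (3.2) off the unit circle.** Add $c_0|D|^2$ to $N$, which leaves it a multiplier. Since $|x+u|^2-\operatorname{Re}(x\bar u)\ge\frac12(|x|^2+|u|^2)$, we now have

$$\Pi_{e^{i\theta}}(x,u)\ge c_1\theta^2(|x|^2+|u|^2)\qquad(|\theta|\le\pi).$$

At $\zeta=1$ the form is $(M(1)-N(1))\operatorname{Re}(x\bar u)$. It is nonnegative, so $M(1)=N(1)>0$.

Write $\zeta=e^{\eta+i\theta}$. For $\theta=0$ we have $E=q\eta+O(\eta^2)$ and $E'=q'\eta+O(\eta^2)$, and $M,N$ are real. Hence, for some $\nu_0\in\mathbb R$,

$$\partial_\eta\Pi_\zeta(x,u)\big|_{\eta=\theta=0}=M(1)\big(q'|x|^2+q|u|^2+\nu_0\operatorname{Re}(x\bar u)\big).$$

Let $\widetilde\Pi$ be the form with $(1+\nu_0\eta)N$ in place of $N$. This change removes the last term. As $\widetilde\Pi$ is smooth in $(\eta,\theta)$, Taylor's formula gives

$$\widetilde\Pi_\zeta(x,u)\ge\big(c_1\theta^2+M(1)q\eta-C\eta(\eta+|\theta|)\big)(|x|^2+|u|^2).$$

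By Young's inequality and $|D|^2\le\eta^2+\theta^2$, there is $\eta_0>0$ such that

$$\widetilde\Pi_\zeta(x,u)\ge c_2(\eta+|D|^2)|x+u|^2\qquad(0<\eta\le\eta_0).\tag{3.3}$$

Taking coordinates, we see that (3.3) also holds for vectors in the complexification of $H$.

Choose $\vartheta\in(0,1)$ so that the Laurent coefficients $l_j$ in $M$ are $O(\vartheta^{|j|})$. Decrease $\eta_0$ so that $\vartheta e^{\eta_0}<1$, $|\nu_0|\eta_0<1$, and Lemma 2.3 applies to both multipliers.

**Step 2: an a priori estimate.** Let $\varrho^2:=\|y_0\|^2+\|y_1\|^2$. Extend $x_n,u_n,z_n,v_n$ by zero to $n\le0$, and put $\tilde y_n:=x_n+u_n$. We claim that, for $0<\eta\le\eta_0$,

$$\|\tilde y\|_\eta<\infty\quad\Longrightarrow\quad\eta\|\tilde y\|_\eta^2+\|\Delta\tilde y\|_\eta^2\le C\varrho^2,\tag{3.4}$$

with $C$ independent of $\eta$.

The resolvents are nonexpansive and fix $0$, so all four sequences have finite weighted norm. By (3.1), the sequences

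$$r:=z-x-E\tilde y,\qquad r':=v+u+E'\tilde y$$

vanish outside $\{0,1\}$, and their entries have norm at most $C\varrho$. From (3.3), (2.1) and Lemma 2.3,

$$\begin{aligned}c_2\big(\eta\|\tilde y\|_\eta^2+\|\Delta\tilde y\|_\eta^2\big)&\le-[z-r,v-r']_M-(1+\nu_0\eta)[x,u]_N\\&\le[r,v]_M+[z,r']_M-[r,r']_M\\&\le C\varrho\Big(\varrho+\sum_{n\ge1}\vartheta^n(\|z_n\|+\|v_n\|)\Big).\end{aligned}$$

We have $\|z_n\|+\|v_n\|\le C\big(\varrho+\sum_{j\le n}\|\Delta\tilde y_j\|\big)$. Since $\vartheta e^{\eta_0}<1$, the Cauchy-Schwarz inequality bounds the last line by $C\varrho(\varrho+\|\Delta\tilde y\|_\eta)$. This proves (3.4).

**Step 3: the weighted norm is finite.** Fix $\eta\in(0,\eta_0]$. For $t\in[0,1]$, let $\Phi_t$ be the map $(y_{n-1},y_n)\mapsto(y_n,y_{n+1})$ given by (1.4) with $tJ^A$ and $tJ^B$ in place of the resolvents.

For $t>0$, the map $tJ^A$ is the resolvent of $A(\cdot/t)+(t^{-1}-1)I$, and this operator is a subdifferential whenever $A$ is. For $t=0$, it is the resolvent of the normal cone of $\{0\}$. The same applies to $B$. Thus (3.4) holds for all $t$ with the same constant.

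Call $t$ *good* if

$$U_t(\xi):=\sum_{n\ge0}e^{-2\eta n}\|\Phi_t^n\xi\|^2<\infty\qquad\text{for all }\xi\in H^2.$$

For good $t$, (3.4) gives $\|\xi\|^2\le U_t(\xi)\le C_\eta\|\xi\|^2$, with $C_\eta>1$ independent of $t$. As in Datko's argument [17],

$$e^{-2\eta}U_t(\Phi_t\xi)=U_t(\xi)-\|\xi\|^2\le(1-C_\eta^{-1})U_t(\xi).$$

Hence there is a single $n_0$ such that every good $t$ satisfies

$$\rho(t):=e^{-\eta n_0}\sup_{\xi\ne0}\frac{\|\Phi_t^{n_0}\xi\|}{\|\xi\|}\le\frac12.$$

Conversely, $\rho(t)<1$ implies that $t$ is good. So $\rho$ takes no value in $(\frac12,1)$.

The maps $\Phi_t$ are uniformly Lipschitz, fix $0$, and satisfy $\|\Phi_t\xi-\Phi_{t'}\xi\|\le C|t-t'|\|\xi\|$. Therefore $\rho$ is continuous. The value $t=0$ is good, since the recursion $y_{n+1}=w_n$ has bounded orbits. It follows that $t=1$ is good.

Thus the estimate in (3.4) holds for every $\eta\in(0,\eta_0]$. Letting $\eta\downarrow0$ proves (i).

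(ii) By (i), the sequences $\Delta x_n$, $\Delta u_n$, $\Delta v_n$, $e_n$ and $e_n'$ are square summable. From (3.1),

$$0\le\langle x_n,u_n\rangle+\langle z_n,v_n\rangle=-\langle e_n,y_n\rangle-\alpha\langle x_n,\Delta y_n\rangle-\langle e_n,e_n'\rangle.\tag{3.5}$$

In particular, the nonnegative numbers $\langle x_n,u_n\rangle$ and $\langle z_n,v_n\rangle$ are $o(1+\|y_n\|)$.

Write $\simeq$ for equality up to an absolutely summable sequence. Then

$$2\lambda\langle e_n,y_n\rangle\simeq\Delta\big(\|y_{n+1}\|^2-\alpha\|y_n\|^2\big),\qquad 2\langle x_n,\Delta y_n\rangle\simeq\Delta\|x_n\|^2+2\langle x_n,\Delta u_n\rangle.$$

If $B=\partial f$ with $f(0)=0$, put $\psi_n:=f^*(u_n)$. Since $x_n\in\partial f^*(u_n)$, we have $\langle x_n,\Delta u_n\rangle\ge\Delta\psi_n$.

Otherwise $A=\partial g$ with $g(0)=0$, and we put $\psi_n:=-g^*(v_n)-\langle x_n,e_n'\rangle$. Since $z_{n-1}\in\partial g^*(v_{n-1})$,

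$$\langle x_n,\Delta u_n\rangle\simeq-\langle z_{n-1},\Delta v_n\rangle-\Delta\langle x_n,e_n'\rangle\ge\Delta\psi_n.$$

In both cases $\psi_n=o(1+\|y_n\|)$, because $0\le f^*(u_n)\le\langle x_n,u_n\rangle$ in the first case and $0\le g^*(v_n)\le\langle z_n,v_n\rangle$ in the second. Define

$$V_n:=\frac{\|y_{n+1}\|^2-\alpha\|y_n\|^2}{\lambda}+\alpha\|x_n\|^2+2\alpha\psi_n=q\|y_n\|^2+\alpha\|x_n\|^2+o(1+\|y_n\|).$$

By (3.5), $\Delta V_n$ is bounded above by a summable sequence. Hence $\{V_n\}$ is bounded above, and so $\{y_n\}$ is bounded. Then $\{V_n\}$ is also bounded below, and it converges.

Undoing the translation, we find that

$$q\|y_n-y^*\|^2+\alpha\|x_n-J^By^*\|^2$$

converges for every $y^*\in F(T)$. By Lemma 2.2, each weak sequential cluster point of $(y_n,x_n)$ has the form $(\bar y,J^B\bar y)$ with $\bar y\in F(T)$. Now apply Lemma 2.1 in $H\times H$ with the weights $q$ and $\alpha$. Since $z_n-x_n\to0$, the proof is complete. ■

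## 4. Application to subdifferential operators

We now construct the multipliers. Put $\beta:=1-\alpha=1/(1+k)$ and

$$P:=\beta^3\big(2-(1+2k^2)\lambda-k^3\lambda^2\big),\qquad Q:=2+2\alpha-(1+2\alpha)\lambda=\lambda(4p'-1).$$

Direct substitution gives

$$q^2-p=\frac{1+\alpha}{2\lambda^2}(\Lambda_A-\lambda),\qquad qq'-p=\frac{1-\alpha+2\alpha^2}{2\lambda^2}(\Lambda_B-\lambda).\tag{4.1}$$

The inequality $\lambda<\Lambda_{AB}$ holds exactly when $P>0$ and $Q>0$. At $\lambda=\Lambda_B=2/(1+k+2k^2)$, we have $P=\beta^3k\lambda(1-k^2\lambda)>0$ and $Q=4k^2\lambda>0$. As $\Lambda_A=2/(1+3k+2k^2)$, this proves $\Lambda_A<\Lambda_B<\Lambda_{AB}$.

**Theorem 4.1.** *Let $\alpha\in(0,1)$, $\lambda>0$ and $0\in\operatorname{ran}(A+B)$. Assume (C1), (C2) or (C3). Then conclusions (i) and (ii) of Theorem 3.1 hold for (1.4), with $C$ depending only on $\alpha$ and $\lambda$. In particular, $\min_{1\le j\le n}\|z_j-x_j\|=o(n^{-1/2})$.*

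*Proof.* The last assertion follows from (i) and (3.1), so it suffices to verify (3.2). For $\zeta=e^{i\theta}$, let $s:=|1-\zeta|^2\in[0,4]$ and $\sigma:=\sin\theta$. Then

$$s=\sigma^2+\frac{s^2}4,\qquad D=\frac s2+i\sigma,\qquad E=-ps+iq\sigma,\qquad E'=-p's+iq'\sigma.$$

Substituting $u=y-x$ gives

$$\Pi_\zeta=\operatorname{Re}(N-M)|x|^2+\operatorname{Re}\big[(M+K-N)x\bar y\big]+G|y|^2,$$

where $K:=M\overline{E'}-\overline{M}\,\overline{E}$ and $G:=\operatorname{Re}[ME(1+\overline{E'})]$. If $\operatorname{Re}(N-M)>0$, then

$$\Pi_\zeta\ge\Gamma|y|^2,\qquad\Gamma:=G-\frac{|M+K-N|^2}{4\operatorname{Re}(N-M)}.\tag{4.2}$$

It is therefore enough to bound $\Gamma$ below, for $s>0$, by a combination of $\sigma^2$ and $s^2$ with positive coefficients. The case $s=0$ follows by continuity.

For $M=1+\mu s+i\nu\sigma$ with $\mu,\nu$ real, multiplication gives

$$\begin{aligned}K&=\frac\alpha2s(1+\mu s)+\nu(q+q')\sigma^2-i\sigma\big(\alpha(1+\mu s)+\nu(p+p')s\big),\\ G&=(1+\mu s)\Big((qq'-p)\sigma^2+\frac{pQ}{4\lambda}s^2\Big)-\nu\sigma^2\Big(q+\frac{\alpha s}\lambda\Big).\end{aligned}\tag{4.3}$$

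Note that $Q>0$ in all three cases.

**Case (C1).** Take $M=1$ and $N=1+\alpha(1-\zeta)$. Then $N=M+K$ and $\operatorname{Re}(N-M)=\alpha s/2$, so

$$\Gamma=(qq'-p)\sigma^2+\frac{pQ}{4\lambda}s^2.$$

The first coefficient is positive by (4.1).

**Case (C2).** Take

$$M=1+\alpha D,\qquad N=1+\Big(\frac\alpha2+\omega\Big)|D|^2,\qquad\omega:=\alpha\Big(\frac12+q+q'\Big).$$

Thus $\mu=\alpha/2$, $\nu=\alpha$ and $\operatorname{Re}(N-M)=\omega s$. The assumption $\lambda<\Lambda_A$ gives $q^2>p$ and $q>\frac12$, so $\omega>\alpha$. By (4.3),

$$M+K-N=-\alpha s\Big(\frac{qs}2+2ip\sigma\Big).$$

Since $q\le2p$, the squared modulus of this number is at most $4\alpha^2p^2s^3$. Using $qq'=q^2+\alpha q$, $1/\lambda-q/2=p$ and $\sigma^2\le s$, we also get

$$G\ge(q^2-p)\sigma^2+p\Big(\frac Q{4\lambda}-\alpha^2\Big)s^2.$$

Consequently,

$$\Gamma\ge(q^2-p)\sigma^2+\frac p4\big(4\beta p-1-2\alpha-4\alpha^2\big)s^2.$$

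The last coefficient is positive, because $4\beta p>(1+\alpha)^2/\beta\ge(1+\alpha)^3\ge1+2\alpha+4\alpha^2$.

**Case (C3).** We first find Laurent polynomials satisfying (3.2), and then correct the signs of their coefficients. Put

$$S:=2\beta+\alpha\lambda,\qquad\mu:=\frac1S-\frac14,\qquad\kappa:=\frac{\alpha}{2S},\qquad h:=\lambda\kappa,$$

$$G_*:=\frac{\beta Q}{2\lambda^2S},\qquad\omega:=\frac{\kappa^2}{\kappa+4G_*},$$

and define

$$M_0:=1+\mu s-ih\sigma,\qquad N_0:=1+\mu s+\omega s^2-i(h+\alpha)\sigma.$$

These are real Laurent polynomials, by means of $s=2-\zeta-\zeta^{-1}$ and $i\sigma=(\zeta-\zeta^{-1})/2$.

*The pair $(M_0,N_0)$ satisfies (3.2).* We have $h(q+q')=\alpha/2$ and $h(p+p')=\alpha\mu$. Hence (4.3) gives $K=\kappa s^2-i\alpha\sigma$. It also gives

$$\lambda^2S\,G=P\sigma^2+\frac Q4(2\beta+\alpha s)s^2.\tag{4.4}$$

To check (4.4), divide both sides by $s$, obtaining polynomials of degree at most two in $s$. They agree at $s=4$, since $1+4\mu=4/S$. They agree at $s=0$, since

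$$\lambda^2S(qq'-p+hq)=P.\tag{4.5}$$

Their leading coefficients agree, since

$$\lambda^2S\Big(\mu\big(pp'-\tfrac14qq'\big)-\frac{h\alpha}{4\lambda}\Big)=\frac{(4-S)(2-S)-\alpha^2\lambda^2}{8}=\frac{\alpha Q}4.$$

It follows that

$$\Gamma\ge\frac{P}{\lambda^2S}\sigma^2+\Big(G_*-\frac{(\kappa-\omega)^2}{4\omega}\Big)s^2=\frac{P}{\lambda^2S}\sigma^2+\frac{\kappa G_*}{\kappa+4G_*}s^2,$$

as required.

*The coefficient $\omega$ is small.* The polynomial $N_0$ is not a Zames-Falb series, because its coefficients at $\zeta^{\pm2}$ equal $\omega>0$. We claim that

$$\omega\le\phi(\alpha):=\frac{4(2+\alpha)^2(1-\alpha)}{45(5+\alpha)}.\tag{4.6}$$

From the definitions,

$$\frac1\omega=\Big(\frac4k+2\lambda\Big)\Big(1+\frac{4Q}{k\lambda^2}\Big).\tag{4.7}$$

Suppose first that $k\le5/16$. Then $\alpha<1/4$. As $\phi$ is decreasing, $\phi(\alpha)>\phi(1/4)=9/140>1/16$. If $\lambda\ge8/5$, the first factor in (4.7) is at least $16$. If $\lambda<8/5$, then $Q>1/10$ and $k\lambda^2<4/5$, so $1/\omega>\frac{64}5\cdot\frac32>16$. In both situations (4.6) holds.

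Suppose next that $k>5/16$. Then $4k^2+2k>1$, and

$$\frac Q\beta=(1+2k)\frac P{\beta^3}+k\lambda(4k^2+2k-1)+(1+2k)k^3\lambda^2\ge(1+2k)k^3\lambda^2.$$

Therefore (4.7) yields

$$\frac\beta\omega\ge\frac{4(1+k+4k^2+8k^3)}{k(1+k)^2}\ge12.$$

The last inequality is equivalent to the nonnegativity of

$$5k^3-2k^2-2k+1=(2k-1)^2\big(k+\tfrac34\big)+\big(\tfrac14-k^2(1-k)\big),$$

and both summands are nonnegative. Since $\alpha>5/21$, we have $16(2+\alpha)^2\ge15(5+\alpha)$, that is, $\phi(\alpha)\ge\beta/12$. This proves (4.6).

*Correction of the signs.* Let $L=\sum_{|j|\le2}l_j\zeta^j$ be either $M_0$ or $N_0$. Then

$$l_{\pm2}=\omega',\qquad l_{\pm1}=-\mu\mp\frac{h'}2-4\omega',$$

where $(h',\omega')$ is $(h,0)$ or $(h+\alpha,\omega)$. From $P>0$ we get $\lambda<2$ and $k\lambda<1$. Hence

$$2S\Big(\mu-\frac{h+\alpha}2\Big)=\beta^2\big((1+k)(1-k\lambda)+k^2(2-\lambda)\big)>0,$$

so $l_{\pm1}\le-4\omega'$.

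Put $\tau:=1-\beta/3\in(\frac23,1)$. Since $S\ge2\beta$ and $S\ge\lambda$, we have $\mu\le(1+\alpha)/(4\beta)$ and $h'\le3\alpha/2$. Thus

$$L(\tau^{\pm1})\ge1-\mu\frac{(1-\tau)^2}{\tau}-h'\frac{1-\tau^2}{2\tau}\ge1-\frac1{24}-\frac5{32}>\frac45.$$

Also $\phi(\alpha)=\frac45\tau^2\frac{1-\tau}{1+\tau}$. By (4.6), we can choose $R>\frac{1+\tau}{1-\tau}$ such that $R\omega\le\tau^2L(\tau^{\pm1})$ for both signs and both choices of $L$. Define

$$\Theta(\zeta):=R-\sum_{j\in\mathbb Z}\tau^{|j|}\zeta^j.$$

This series converges for $\tau<|\zeta|<1/\tau$, and on the unit circle it is real and at least $R-\frac{1+\tau}{1-\tau}>0$. The coefficient of $\zeta^{\pm j}$ in $\Theta L$ is

$$\begin{cases}R\,l_{\pm1}+\omega'(\tau^{-1}-\tau)-\tau L(\tau^{\mp1}),&j=1,\\ R\omega'-\tau^2L(\tau^{\mp1}),&j=2,\\ -\tau^jL(\tau^{\mp1}),&j\ge3.\end{cases}$$

All these numbers are nonpositive; for $j=1$, use $l_{\pm1}\le-4\omega'$ and $\tau^{-1}-\tau<1<R$. Moreover, $\Theta(1)L(1)>0$. Hence $M:=\Theta M_0$ and $N:=\Theta N_0$ are Zames-Falb series. On the unit circle, their form $\Pi_\zeta$ is $\Theta(\zeta)$ times that of $(M_0,N_0)$, so (3.2) holds. ■

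## 5. Divergence results and comparison

To compare (1.2) and (1.4), consider the iteration obtained from (1.4) by setting

$$x_n=J^B\big(y_n+\alpha_0(y_n-y_{n-1})\big),\qquad\alpha_0<1,\tag{5.1}$$

and leaving the other formulas unchanged. The choice $\alpha_0=0$ gives (1.4), and $\alpha_0=\alpha$ gives (1.2).

We say that the iteration *fails* for a class of pairs $(A,B)$ if the class contains a pair on $\mathbb R^2$ with $F(T)=\{0\}$ for which some orbit with $y_0=y_1$ is unbounded. By *two lines* we mean the normal cones of two distinct lines through the origin. These are subdifferentials.

**Theorem 5.1.** *Let $\alpha\in(0,1)$ and $\lambda>0$.*

(i) *If $\alpha_0\ne\alpha$, iteration (5.1) fails for maximal monotone pairs. In particular, (1.4) does.*

(ii) *Iteration (1.4) fails for pairs with $B$ a subdifferential if $\lambda>\Lambda_B$. It fails for pairs with $A$ a subdifferential if $\lambda>\Lambda_A$.*

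(iii) *Iteration (1.4) fails for pairs of subdifferentials if $\lambda>\Lambda_{AB}$. Iteration (1.2) fails for two lines if $\lambda>\Lambda_B$.*

(iv) *For $\lambda=1$, iteration (5.1) fails for two lines if*

$$\frac{1-3\alpha+\alpha^2}{1-\alpha}<\frac{\alpha_0^2}{1-\alpha_0}.$$

The assertion about (1.2) is included only for comparison, and we do not claim it as new.

*Proof.* All our examples have linear resolvents. The initial pairs $(y_0,y_1)$ with bounded orbits then form an invariant subspace. One step sends $(y,y)$ to $(y,y+\frac\lambda2(T-I)y)$. Hence, if $F(T)=\{0\}$ and this subspace contains the diagonal, it is the whole space. It therefore suffices to find examples with $F(T)=\{0\}$ and a characteristic root $\zeta$ with $|\zeta|>1$.

Write $W:=1+\alpha_0D$.

*Rotations.* Identify $\mathbb R^2$ with $\mathbb C$, and let $R^A$ and $R^B$ be multiplication by unit complex numbers $a$ and $b$. These maps are nonexpansive, so they are reflected resolvents of maximal monotone operators. The values $1$ and $-1$ correspond to subdifferentials, namely the zero operator and the normal cone of $\{0\}$. Substituting $y_n=\zeta^n$ gives

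$$1+E+E'=a\big(bW-(\alpha-\alpha_0)D\big).\tag{5.2}$$

Fix $b$, and suppose that at some point of the unit circle

$$|1+E+E'|<|bW-(\alpha-\alpha_0)D|.\tag{5.3}$$

Along the outward ray from this point, the left side tends to infinity and the right side stays bounded. So (5.2) holds for some unit $a$ and some $|\zeta|>1$. After multiplication by $\zeta$, (5.2) is a quadratic with leading coefficient $2/\lambda$. Its roots depend continuously on $a$ and $b$, so we may perturb $a$ to ensure $ab\ne1$. Then $F(T)=\{0\}$.

For (i), take $b=-i$. At $\zeta=e^{i\theta}$, the squares of the two sides of (5.3) are $1+O(\theta^2)$ and $1+2(\alpha-\alpha_0)\theta+O(\theta^2)$. Thus (5.3) holds for small $\theta$ of suitable sign.

For (ii), let $\alpha_0=0$. If $b=-1$, the difference of these squares is

$$4\operatorname{Re}\big[E(1+\overline{E'})\big]=4(qq'-p)\theta^2+O(\theta^4).$$

By (4.1), it is negative for small $\theta\neq0$ when $\lambda>\Lambda_B$. If instead $a=-1$, equation (5.2) becomes $1+2E=-b$, and

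$$|1+2E|^2-1=4(q^2-p)\theta^2+O(\theta^4).$$

When $\lambda>\Lambda_A$, the same ray argument applies, now choosing and perturbing $b$.

Next let $\alpha_0=0$ and $Q<0$. With $a=1$ and $b=-1$, both operators are subdifferentials, and (5.2) reads $1+E'=0$. Since $1+E'(-1)=-Q/\lambda>0$ and $E'(\zeta)\to-\infty$ as $\zeta\to-\infty$, there is a root below $-1$.

*Two lines.* Let $B$ and $A$ be the normal cones of $\mathbb R(1,0)$ and $\mathbb R(1,t)$, with $t>0$. Then $T$ is a nontrivial rotation. Put

$$E_0:=E+(\alpha-\alpha_0)D,\qquad q_0:=q+\alpha-\alpha_0,\qquad p_0:=p-\frac{\alpha-\alpha_0}2.$$

In each case considered below, $q_0>0$. The sequence $y_n=\zeta^n(\xi_1,\xi_2)$ solves the complexified recursion exactly when

$$t(W+E)\xi_1-E\xi_2=0,\qquad E_0\xi_1+t(W+E_0)\xi_2=0.$$

These equations say that $z_n$ lies on the second line and that $v_n$ is normal to it. The characteristic equation is

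$$EE_0+t^2(W+E)(W+E_0)=0.$$

Set $\zeta=e^\delta$. Then $E=q\delta+p\delta^2+O(\delta^3)$, and likewise for $E_0$. Near $\delta=0$ the equation becomes

$$qq_0\,\delta^2\big(1-\chi\delta+O(\delta^2)\big)=-t^2,\qquad\chi:=2\alpha_0+q+q_0-\frac pq-\frac{p_0}{q_0}.$$

Taking an analytic square root and applying the inverse function theorem, we obtain a solution

$$\delta=\frac{it}{\sqrt{qq_0}}-\frac{\chi t^2}{2qq_0}+O(t^3).$$

If $\chi<0$, then $|\zeta|>1$ for small $t$. Finally, using (4.5) for the first line,

$$\chi=\begin{cases}P/(\lambda^3qq'),&\alpha_0=0,\\[2pt] 2(qq'-p)/q,&\alpha_0=\alpha,\\[2pt] \dfrac{1-3\alpha+\alpha^2}{1-\alpha}-\dfrac{\alpha_0^2}{1-\alpha_0},&\lambda=1.\end{cases}$$

The inequality $\lambda>\Lambda_{AB}$ means that $P<0$ or $Q<0$. Hence the first two lines, together with the example for $Q<0$, prove (iii). The third line proves (iv). ■

For $\lambda=1$, Theorems 4.1 and 5.1 give the thresholds in Table 1. Convergence is guaranteed for positive $\alpha$ below the listed value, and fails above it.

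**Table 1.** Inertial thresholds for $\lambda=1$

| Operators assumed to be subdifferentials | Method (1.2) | Method (1.4) |
|---|---|---|
| neither | $1/3$ | $0$ |
| $A$ | $1/3$ | $(5-\sqrt{17})/4\approx0.219$ |
| $B$ | $1/3$ | $1/3$ |
| both | $1/3$ | $(3-\sqrt5)/2\approx0.382$ |

By Theorem 5.1(iv), every nonzero $\alpha_0<1$ leads to failure for two lines at some $\alpha<(3-\sqrt5)/2$. So for $\lambda=1$, the choice $\alpha_0=0$ is the only one in (5.1) that attains this threshold for convex minimization.

The gain is also visible in the relaxation parameter. At $\alpha=1/5$, the bound for two subdifferentials increases from $16/11$ for (1.2) to $12/7$ for (1.4).

The image recovery model of [8] is a least squares problem with an $\ell_1$ penalty, so both operators are subdifferentials. The weights used there correspond to $\lambda=0.78$, for which the threshold is $\alpha\approx0.437$. Hence the choices $\alpha=0.01$ and $\alpha=0.05$ of [8] need no safeguard. The choices $\alpha=0.6$ and $\alpha=0.9$ lie outside the region, although Theorem 5.1 does not assert divergence for those particular images.

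## 6. Conclusions

Once the summability safeguard is removed, it matters where the first Douglas-Rachford resolvent is evaluated. Within the family (5.1), only the extrapolated point can guarantee convergence for all maximal monotone pairs. For two subdifferentials, the current iterate allows a strictly larger set of constant parameters than the extrapolated point does. We have determined this set, and the two mixed ones, up to their boundary curves.

These results concern convergence, and they do not show that (1.4) is faster than (1.2). The boundary curves, variable parameters and inexact resolvents are not treated here.
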